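# Compositional Abstractions for Infinite Networks of Switched Systems: A Proof via the Intermediate Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifi, Swikir, Noroozi and Zamani showed that a weighted sum of local simulation functions is a simulation function for an infinite network of discrete-time switched systems. Their hypotheses are uniform bounds on the local constants and a gain operator that is bounded on $\ell^1$ with spectral radius below one. We give a short, self-contained proof with the same constants. The weights solve one linear equation, and the intermediate value theorem shows that they are uniformly positive. The proof needs no Neumann series, no Gelfand formula and no theory of positive operators. We make explicit four conventions on which the original proof also relies: block norms are compatible, one gain matrix covers all modes, the weighted sum is finite, and the local inputs form an admissible network input. Examples show that the last three cannot be dropped.

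## 1. Introduction

Power grids, vehicle platoons and robot swarms consist of many agents whose number and links change over time. A controller for such a network is often designed on a simpler model, called an *abstraction*, and then transferred to the original system. *Simulation functions* bound the output error of this transfer [2]. For large networks they are assembled from local ones under a small-gain condition [3].

To obtain bounds independent of the network size, Sharifi, Swikir, Noroozi and Zamani [1] carried out this construction for *infinitely* many switched subsystems. Their main result [1, Theorem 10] has two parts. First, the small-gain condition $r(\Psi)<1$ on the gain operator $\Psi$ yields weights that are bounded above and away from zero. Second, the local inequalities are summed with these weights. The second part is a calculation, so the substance lies in the first.

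For finite networks, the weights come from the Perron–Frobenius theorem [4]. For infinite networks, [1] imports them from Kawan et al. [5, Lemma V.10], who work with positive operators on ordered Banach spaces. The shortest route we know in the literature is the resolvent argument of Glück and Mironchenko [6, Proposition 3.10]. In the present setting it picks $\theta\in(r(\Psi),1)$, forms

$$\sum_{k\ge0}\theta^{-k-1}(\Psi^\top)^k\mathbf 1, \tag{1}$$

and rescales by the local decay rates. The recent proof of Zaker et al. [7, Theorem 4.1], in continuous time, also builds its weights from such a constant $\theta$. The argument with (1) is brief because it quotes the convergence of the series. That convergence is the nontrivial half of Gelfand's formula, normally proved by complex analysis of the resolvent.

In this paper we remove that ingredient and work from the *definition* of the spectral radius. We multiply all couplings by $t\in[0,1]$ and solve a linear equation for the weights. The equation shows that their infimum cannot lie in $[0,1)$. The infimum is continuous in $t$ and is at least one at $t=0$, so it is at least one at $t=1$.

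Proving positivity by continuation is a classical idea, familiar from inverse-positive operators [8] and M-matrices [9, Chapter 6]. The closest argument we know is [10, Proposition 2.1(a)], which propagates positivity of a resolvent along an interval by Taylor expansions. Our contribution is to apply the idea to a single real-valued function with a gap in its range, so that no expansion is needed.

Section 2 describes the networks and Section 3 recalls simulation functions. Section 4 states and proves the theorem. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries and System Description

### 2.1. Notation

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbf 1=(1,1,\dots)^\top$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. Inequalities between vectors are entrywise.

A bounded operator $T$ on $\ell^1$ is identified with its matrix, and $\|T\|=\sup_j\sum_i|T_{ij}|$. For $\mu\in\ell^\infty$, the row $\mu^\top T$ has entries $\sum_i\mu_iT_{ij}$, and $|\mu^\top T|_\infty\le|\mu|_\infty\|T\|$.

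The spectral radius $r(T)$ is the supremum of $|z|$ over those $z\in\mathbb C$ for which $z\,\mathrm{id}-T$ has no bounded inverse. In particular,

$$r(T)<1\ \Longrightarrow\ \mathrm{id}-tT\text{ has a bounded inverse for all }t\in[0,1]. \tag{2}$$

We also use that inversion is continuous. Indeed, if $A$ and $B$ have bounded inverses and $d=\|B^{-1}-A^{-1}\|$, then $B^{-1}-A^{-1}=B^{-1}(A-B)A^{-1}$ gives

$$d\le(d+\|A^{-1}\|)\,\|A-B\|\,\|A^{-1}\|.$$

Hence $d\to0$ as $B\to A$.

### 2.2. Infinite networks

The setting is that of [1]. Fix $p,q\in[1,\infty)$. Subsystem $\Sigma_i$, $i\in\mathbb N$, has a finite set of modes $S_i$. In mode $s_i$ it evolves by

$$x_i^+=f_{i,s_i}(x_i,w_i,u_i),\qquad y_i=h_{i,s_i}(x_i).$$

The state $x_i\in\mathbb X_i$, the internal input $w_i\in\mathbb W_i$, the external input $u_i\in\mathbb U_i$ and the output $y_i$ are finite-dimensional.

The output consists of blocks $y_{ij}=h_{ij,s_i}(x_i)$, of which $y_{ii}$ is the external output. The internal input is $w_i=(w_{ij})_{j\in I_{i,s_i}}$, where $I_{i,s_i}\subset\mathbb N\setminus\{i\}$ is a finite set of *in-neighbors* with $\bar N_{i,s_i}$ elements. The norms are compatible with the blocks, meaning that for all vectors of the respective spaces

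$$|y_{ij}|\le|y_i|,\qquad |w_i|^p\le\bar N_{i,s_i}\sum_{j\in I_{i,s_i}}|w_{ij}|^p. \tag{3}$$

Both inequalities are used in [1, Eq. (18)]. They hold, for instance, when blocks are combined by the $p$-norm or the maximum norm.

**Definition 1.** The *infinite network* $\Sigma$ is obtained by setting $w_{ij}=y_{ji}$ for $j\in I_{i,s_i}$. Its mode set is $S=\prod_iS_i$, and its state and input spaces are

$$\mathbb X=\Big\{x\in\prod_i\mathbb X_i:\sum_i|x_i|^p<\infty\Big\},\qquad \mathbb U=\Big\{u\in\prod_i\mathbb U_i:\sum_i|u_i|^q<\infty\Big\}.$$

Its transition and output maps are $f_s(x,u)=(f_{i,s_i}(x_i,w_i,u_i))_i$ and $h_s(x)=(h_{ii,s_i}(x_i))_i$, where $f_s$ is required to map $\mathbb X\times\mathbb U$ into $\mathbb X$.

Hats denote the objects of a second network $\hat\Sigma$ with the same modes, in-neighbors and output spaces.

## 3. Abstractions for Switched Systems

We now recall the certificate that relates the two networks.

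**Definition 2** ([1, Definition 3]). Functions $V_s:\mathbb X\times\hat{\mathbb X}\to[0,\infty)$, $s\in S$, are *simulation functions* from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,b>0$, $\lambda\in(0,1)$ and $\rho_{\rm ext}\in\mathcal K$ with the following property. For all $s,s'\in S$, $x\in\mathbb X$, $\hat x\in\hat{\mathbb X}$ and $\hat u\in\hat{\mathbb U}$,

$$\alpha|h_s(x)-\hat h_s(\hat x)|_p^b\le V_s(x,\hat x), \tag{4}$$

and some $u\in\mathbb U$ satisfies

$$V_{s'}\big(f_s(x,u),\hat f_s(\hat x,\hat u)\big)\le(1-\lambda)V_s(x,\hat x)+\rho_{\rm ext}(|\hat u|_q). \tag{5}$$

In this case $\hat\Sigma$ is an *abstraction* of $\Sigma$.

Iterating (5) and applying (4) bounds the output mismatch by a geometrically decaying term plus a term that depends on the abstract input; see [1, Proposition 4].

## 4. Compositional Construction of Simulation Functions

The starting point is one certificate for each subsystem.

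**Definition 3** ([1, Definition 6]). Functions $V_{i,s_i}:\mathbb X_i\times\hat{\mathbb X}_i\to[0,\infty)$ are *local simulation functions* if there are $\alpha_i,\rho_{i,\rm int},\rho_{i,\rm ext}>0$ and $\lambda_i\in(0,1)$ with the following property. For all $s_i,s_i',x_i,\hat x_i,\hat u_i$,

$$\alpha_i|h_{i,s_i}(x_i)-\hat h_{i,s_i}(\hat x_i)|^p\le V_{i,s_i}(x_i,\hat x_i), \tag{6}$$

and some $u_i\in\mathbb U_i$ satisfies, for all $w_i,\hat w_i$,

$$\begin{aligned}&V_{i,s_i'}\big(f_{i,s_i}(x_i,w_i,u_i),\hat f_{i,s_i}(\hat x_i,\hat w_i,\hat u_i)\big)\\&\qquad\le(1-\lambda_i)V_{i,s_i}(x_i,\hat x_i)+\rho_{i,\rm int}|w_i-\hat w_i|^p+\rho_{i,\rm ext}|\hat u_i|^q.\end{aligned} \tag{7}$$

The gains are

$$\gamma_{ij}=\max\big\{\rho_{i,\rm int}\bar N_{i,s_i}/\alpha_j:\ s_i\in S_i,\ j\in I_{i,s_i}\big\},\qquad\max\emptyset=0. \tag{8}$$

In [1] the dependence of the gains on the mode is suppressed, and one matrix serves all modes. Section 5.2 shows that this forces the maximum in (8). Put

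$$\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots),\qquad\Gamma=(\gamma_{ij}),\qquad\Psi=\Lambda^{-1}\Gamma.$$

The following are Assumptions 7–9 of [1].

**Assumption 4.** There are $\underline\alpha,\underline\lambda,\overline\rho_{\rm ext}>0$ with $\alpha_i\ge\underline\alpha$, $\lambda_i\ge\underline\lambda$ and $\rho_{i,\rm ext}\le\overline\rho_{\rm ext}$ for all $i$.

**Assumption 5.** $\sup_j\sum_i\gamma_{ij}<\infty$.

**Assumption 6.** As an operator on $\ell^1$, $\Psi$ satisfies $r(\Psi)<1$.

We can now state the main theorem of [1]. In it, $f_s$ and the series are evaluated componentwise on arbitrary sequences, and the series takes values in $[0,\infty]$.

**Theorem 7.** *Let $V_{i,s_i}$ be local simulation functions satisfying Assumptions 4–6. Then there are $\mu\in\ell^\infty$, with $0<\underline\mu\le\mu_j\le\overline\mu$ for all $j$, and $\lambda_\infty\in(0,1)$ such that*

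$$\frac{[\mu^\top(-\Lambda+\Gamma)]_j}{\mu_j}\le-\lambda_\infty\qquad\text{for all }j\in\mathbb N. \tag{9}$$

*Moreover, with $u=(u_i)_i$ formed from the inputs in (7), the functions*

$$V_s(x,\hat x)=\sum_{i=1}^\infty\mu_iV_{i,s_i}(x_i,\hat x_i)$$

*satisfy (4) and (5) with*

$$b=p,\qquad\alpha=\underline\mu\,\underline\alpha,\qquad\lambda=\lambda_\infty,\qquad\rho_{\rm ext}(t)=\overline\mu\,\overline\rho_{\rm ext}t^q.$$

*Thus they are simulation functions from $\hat\Sigma$ to $\Sigma$, provided that they are finite and that $u\in\mathbb U$.*

The last two provisos are taken for granted in [1]. They do not follow from the other hypotheses; see Section 5.3.

*Proof.* **Step 1: the weights.** By Assumptions 4 and 5, the operators $\Lambda$, $\Lambda^{-1}$ and $\Gamma$ are bounded on $\ell^1$. By (2), $\Lambda-t\Gamma=\Lambda(\mathrm{id}-t\Psi)$ has a bounded inverse for $t\in[0,1]$. Define $\mu(t)\in\ell^\infty$ by $\mu(t)^\top=\mathbf 1^\top(\Lambda-t\Gamma)^{-1}$, so that

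$$\lambda_j\mu_j(t)=1+t\sum_i\mu_i(t)\gamma_{ij}\qquad\text{for all }j. \tag{10}$$

The function $m(t)=\inf_j\mu_j(t)$ is continuous, because inversion is. If $t=0$ or $m(t)\ge0$, the right side of (10) is at least one, so $\mu_j(t)\ge1/\lambda_j>1$ for all $j$. Hence $m(0)\ge1$, and $m$ takes no value in $[0,1)$. By the intermediate value theorem, $m(1)\ge1$.

Take $\mu=\mu(1)$, $\underline\mu=1$, $\overline\mu=|\mu|_\infty>1$ and $\lambda_\infty=1/\overline\mu$. By (10), the left side of (9) equals $-1/\mu_j$, which is at most $-\lambda_\infty$.

**Step 2: the sum.** Fix $s,s',x,\hat x,\hat u$ and choose each $u_i$ as in (7). Write $v_i=V_{i,s_i}(x_i,\hat x_i)$, and let $v_i^+$ be the left side of (7). By (3) and (6), every output block satisfies $|y_{ij}-\hat y_{ij}|^p\le v_i/\alpha_i$. Taking $j=i$ and summing gives (4):

$$\underline\mu\,\underline\alpha\sum_i|y_{ii}-\hat y_{ii}|^p\le\sum_i\mu_iv_i.$$

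Since $w_{ij}=y_{ji}$ and $\hat w_{ij}=\hat y_{ji}$, the same block estimate, with (3) and (8), gives $\rho_{i,\rm int}|w_i-\hat w_i|^p\le\sum_j\gamma_{ij}v_j$. Insert this in (7), multiply by $\mu_i$ and sum. All terms are nonnegative, so they may be regrouped:

$$\sum_i\mu_iv_i^+\le\sum_j\Big((1-\lambda_j)\mu_j+\sum_i\mu_i\gamma_{ij}\Big)v_j+\overline\mu\,\overline\rho_{\rm ext}|\hat u|_q^q.$$

By (9), the coefficient of $v_j$ is at most $(1-\lambda_\infty)\mu_j$. This is (5). ∎

The remarks below compare the proof with earlier ones and are not needed for it.

**Remark 8.** The argument also gives the decay rate that comes from (1). For $\theta\in(r(\Psi),1)$, apply Step 1 to $\Gamma/\theta$. The resulting weights satisfy $\mu^\top\Gamma\le\theta\mu^\top\Lambda$, so (9) holds with $\lambda_\infty=(1-\theta)\underline\lambda$. Step 2 is unchanged.

**Remark 9.** With the weights of Remark 8, the vector $\eta=\Lambda\mu$ satisfies $1\le\eta_j\le\overline\mu$ and $\eta^\top\Psi\le\theta\eta^\top$. Therefore

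$$\|\Psi^k\|=|\mathbf 1^\top\Psi^k|_\infty\le|\eta^\top\Psi^k|_\infty\le\overline\mu\,\theta^k.$$

This geometric bound is the fact that the series argument must import. Here it is a consequence of the proof. Granted Gelfand's formula, the series argument also takes only a few lines; the simplification is that Step 1 needs no such theorem.

**Remark 10.** If one *defines* $r(\Psi)$ as $\lim_k\|\Psi^k\|^{1/k}$, no infinite series is needed either. Choose $k$ with $\|\Psi^k\|<1$ and put $\mu^\top=\mathbf 1^\top(\mathrm{id}+\Psi+\dots+\Psi^{k-1})\Lambda^{-1}$. Then $\mu$ is bounded, $\mu_j>1$, and

$$\mu^\top(\Lambda-\Gamma)=\mathbf 1^\top(\mathrm{id}-\Psi^k)\ge(1-\|\Psi^k\|)\mathbf 1^\top.$$

So (9) holds with $\lambda_\infty=(1-\|\Psi^k\|)/|\mu|_\infty$. Summing finitely many iterates is a standard device in converse Lyapunov theory [11].

## 5. Examples

### 5.1. A chain with switched topology

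Let $p=q=1$. Subsystem $i\ge2$ reads subsystem $i-1$ in one mode and $i+1$ in the other, while subsystem $1$ always reads subsystem $2$. The concrete and abstract dynamics are

$$\xi_i^+=\tfrac12\xi_i+\tfrac15w_i+\zeta_i+u_i,\quad\zeta_i^+=\tfrac12\sin\zeta_i,\qquad\hat\xi_i^+=\tfrac12\hat\xi_i+\tfrac15\hat w_i+\hat u_i.$$

All output blocks equal $\xi_i$, respectively $\hat\xi_i$, and are combined by the maximum norm.

With $V_i=|\xi_i-\hat\xi_i|$ and $u_i=\hat u_i-\zeta_i$, Definition 3 holds with $\alpha_i=1$, $\lambda_i=1/2$, $\rho_{i,\rm int}=1/5$ and $\rho_{i,\rm ext}=1$. Thus $\gamma_{ij}=1/5$ for $|i-j|=1$, the other gains vanish, and $r(\Psi)\le\|\Psi\|=4/5$. At $t=1$, equation (10) reads

$$\tfrac12\mu_j=1+\tfrac15(\mu_{j-1}+\mu_{j+1}),\qquad\mu_0:=0.$$

Its bounded solution is $\mu_j=10(1-2^{-j})$. The weighted sum is finite and $u\in\ell^1$, so Theorem 7 gives a simulation function with $\lambda_\infty=1/10$.

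### 5.2. One gain matrix must cover all modes

Let $\Gamma_s$ be the gain matrix of a single mode $s\in S$. The subsystems switch independently, so for positive $\mu$ and each $j$ we have $\max_s[\mu^\top\Gamma_s]_j=[\mu^\top\Gamma]_j$. Hence $\mu$ satisfies (9) for every $\Gamma_s$ exactly when it does so for the matrix (8).

It is not enough to assume $r(\Lambda^{-1}\Gamma_s)<1$ for each $s$. Let subsystem $1$ read subsystem $2$ in one mode and $3$ in the other. Let subsystems $2$ and $3$ read subsystem $1$, and leave the rest uncoupled. Take $\lambda_i=1/2$ and all nonzero gains equal to $2/5$.

Each mode then has spectral radius $4/5$. Common weights would require $\mu_2,\mu_3>\frac45\mu_1$ and $\mu_1>\frac45(\mu_2+\mu_3)$. This gives $\mu_1>\frac{32}{25}\mu_1$, which is impossible.

### 5.3. Finiteness and admissibility are not automatic

Let $p=q=2$, and take uncoupled scalar subsystems whose outputs are their states, with

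$$x_i^+=x_i+u_i/i,\qquad\hat x_i^+=0,\qquad V_i=i^2|x_i-\hat x_i|^2.$$

The input $u_i=-ix_i$ makes the left side of (7) zero. So Assumptions 4–6 hold with $\alpha_i=\rho_{i,\rm ext}=1$, $\lambda_i=1/2$ and $\Gamma=0$.

Let $x=(1/i)_i$, and take any weights bounded away from zero. Then $V(x,0)=\infty$. Also $V(x,x)=0$, so (5) with $\hat x=x$ and $\hat u=0$ forces $u_i=-1$ for all $i$, which is not in $\ell^2$. Thus the two provisos in Theorem 7 are needed in any proof. Both hold if, for a constant $c$ independent of $i$,

$$V_{i,s_i}(x_i,\hat x_i)+|u_i|^q\le c\,(|x_i|^p+|\hat x_i|^p)\quad\text{or, more generally,}\quad
\begin{cases}V_{i,s_i}(x_i,\hat x_i)\le c\,(|x_i|^p+|\hat x_i|^p),\\ |u_i|^q\le c\,(|x_i|^p+|\hat x_i|^p+|\hat u_i|^q).\end{cases}$$

## 6. Conclusions

We proved the compositionality theorem of [1] under its assumptions, with its implicit conventions stated. The small-gain condition enters only through the invertibility of $\Lambda-t\Gamma$ for real $t\in[0,1]$. The weights are the column sums of $(\Lambda-\Gamma)^{-1}$, the intermediate value theorem shows that they are at least one, and the reciprocal of their supremum is a decay rate for the network.

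## References

[1] M. Sharifi, A. Swikir, N. Noroozi, M. Zamani, Compositional construction of abstractions for infinite networks of discrete-time switched systems, arXiv:2101.08873, 2021.

[2] A. Girard, G. J. Pappas, Hierarchical control system design using approximate simulation, *Automatica* 45 (2009) 566–571.

[3] M. Rungger, M. Zamani, Compositional construction of approximate abstractions of interconnected control systems, *IEEE Trans. Control Netw. Syst.* 5 (2018) 116–127.

[4] S. Dashkovskiy, H. Ito, F. Wirth, On a small gain theorem for ISS networks in dissipative Lyapunov form, *Eur. J. Control* 17 (2011) 357–365.

[5] C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi, M. Zamani, A Lyapunov-based small-gain theorem for infinite networks, *IEEE Trans. Autom. Control* 66 (2021); arXiv:1910.12746.

[6] J. Glück, A. Mironchenko, Stability criteria for positive linear discrete-time systems, *Positivity* 25 (2021); numbering as in arXiv:2011.02251.

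[7] M. Zaker, A. Mironchenko, A. Nejati, A. Lavaei, Data-driven global stabilization of unknown infinite networks, arXiv:2604.11024, 2026.

[8] J. Schröder, *Operator Inequalities*, Academic Press, 1980.

[9] A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[10] J. Glück, A. Mironchenko, Stability criteria for positive semigroups on ordered Banach spaces, arXiv:2210.13566.

[11] R. Geiselhart, R. H. Gielen, M. Lazar, F. R. Wirth, An alternative converse Lyapunov theorem for discrete-time systems, *Systems Control Lett.* 70 (2014) 49–59.
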